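# Sharp Recovery Thresholds for Lean Walsh Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lean Walsh matrix is a Kronecker power of a fixed tight frame, called its seed. It has $m=d^\alpha$ rows and $d$ columns and can be applied in $O(d)$ operations, but its coherence is constant and its kernel contains vectors with a constant number of nonzeros. We ask how many nonzeros a *typical* vector can have and still be recovered from its Lean Walsh transform, and we answer this for every real seed without parallel columns. First, we show that basis pursuit has exactly the Gaussian threshold $m/(2\ln(d/m))$, unless a sign pattern of constant size makes it fail earlier. In that case the probability of success follows an explicit Poisson law. Second, we prove the same dichotomy for linear independence of random columns, with threshold $m$.

## Introduction

Basis pursuit recovers a sparse vector $x\in\mathbb R^d$ from $m$ measurements $Ax$ by minimizing $\|z\|_1$ subject to $Az=Ax$. Suppose that $x$ has about $s$ nonzeros, with random positions and signs. For Gaussian $A$ and $m\ll d$, Donoho and Tanner [2] located the threshold for recovery at
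$$s_*=\frac{m}{2\ln(d/m)}.$$

A Gaussian matrix takes $O(md)$ operations to apply, so one would like structured matrices with the same threshold. When $m$ is proportional to $d$, the Gaussian transition extends to other matrices with independent entries [3], and Monajemi et al. [4] observed it for many deterministic ones. The estimates of Tropp [5] and of Candès and Plan [6] give recovery for tight frames of coherence at most $c_0/\log d$ when $s\le c_0m/\log d$, for a small constant $c_0$; see also [7]. Dudeja, Sen and Lu [8] proved universality for nearly deterministic matrices with strongly convex penalties. Recently, the Gaussian threshold for basis pursuit itself was obtained in [9] for deterministic matrices such as equiangular tight frames of proportional dimensions. For a tight frame with columns $a_i$, the criterion there is $\max_j\sum_{i\ne j}\langle a_i,a_j\rangle^4=O(1/d)$.

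Liberty, Ailon and Singer [1] introduced Lean Walsh matrices for random projection in linear time. With compressed sensing in mind, they noted that such a matrix has the coherence of its seed. Its smallest dependent set of columns is also no larger than that of its seed, as Jokar and Mehrmann [10] showed. Worst case recovery therefore stops at $O(1)$ nonzeros. The average case results above do not apply either: the coherence does not tend to zero, and the sum of fourth powers is $d^{\Omega(1)}$.

In this work we determine the average case behavior. We attach to the seed integers $g,k$ and a constant $C_0$, and prove that
$$\Pr[\text{recovery}]=\begin{cases}\exp\left(-C_0\,d\,(\log d)^k(s/d)^g\right)+o(1),& s\le(1-\varepsilon)s_*,\\ o(1),& s\ge(1+\varepsilon)s_*.\end{cases}$$
In particular, every $r\times c$ seed with $c>r^2$ and no parallel columns reaches the Gaussian threshold, including its constant. The five vertices of a regular pentagon are an example, although their coherence exceeds $0.8$.

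| | Matrix | Condition on columns | Sparsity recovered |
|---|---|---|---|
| [2] | Gaussian | | $s_*$, sharp |
| [5, 6] | Tight frame | coherence $O(1/\log d)$ | $\Omega(m/\log d)$ |
| [9] | Tight frame, $m\asymp d$ | fourth powers sum to $O(1/d)$ | Gaussian threshold, sharp |
| [1, 10] | Lean Walsh | constant coherence | $O(1)$, worst case |
| This work | Lean Walsh | constant coherence | $\min\{s_*,\Theta(d^{1-1/g}\log^{-k/g}d)\}$, with matching converse |

*Table 1: Recovery guarantees for basis pursuit.*

Our second result is that $(1-\varepsilon)m$ random columns are linearly independent with high probability, unless they contain a copy of a dependent set of the seed. The closest result we know is due to Vershynin [11]. He showed that $(1-o(1))r^\ell$ random product tensors in $(\mathbb R^r)^{\otimes\ell}$ are well conditioned when $\ell=o(\sqrt{r/\log r})$. Here $r$ is fixed and $\ell\to\infty$.

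In Section 1 we break a random support into small clusters that interact weakly. In Section 2 we show how to remove the largest coordinates of a high dimensional random walk, under a condition on the norm $\|\cdot\|_A$ of [1]. This step gives the sharp constant. Sections 3 and 4 treat basis pursuit and linear independence.

## 1 The local structure of Lean Walsh matrices

### 1.1 Setting

A *seed* is a real $r\times c$ matrix $A_1$ with $r<c$, unit columns and $A_1A_1^T=(c/r)I$. We assume that no two columns are parallel, so the coherence $\mu$ of $A_1$ is less than $1$. The Lean Walsh matrix of order $\ell$ is $A=A_\ell=A_1^{\otimes\ell}$. It has $d=c^\ell$ columns and $m=r^\ell=d^\alpha$ rows. We index its columns $a_i$ by $[c]^\ell$, with the Hamming distance, and put $G=A^TA$. Then
$$AA^T=\tfrac dmI,\qquad G^2=\tfrac dmG,\qquad |G_{ij}|\le\mu^{\operatorname{dist}(i,j)}.\tag{1}$$

The seed and $\varepsilon\in(0,1)$ are fixed and $\ell\to\infty$. Estimates are uniform in the indices, and w.h.p. means with probability $1-o(1)$. A quantity is *negligible* if it is $O(\ell^{-a})$ for every $a$. The letter $\nu$ denotes any such quantity.

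We use two radii, $R=\sqrt\ell$ and $\bar R=\ell^{2/3}$. The number $\mu^{R}$ is negligible, and a ball of radius $O(\bar R)$ has $d^{o(1)}$ points. A matrix with bounded entries and $d^{o(1)}$ nonzeros in each row and column has norm $d^{o(1)}$. Let $F$ be obtained from $G$ by zeroing the entries with $\operatorname{dist}(i,j)\le R$. By (1),
$$|F_{ij}|\le\nu,\qquad \|G-F\|\le d^{o(1)},\qquad \left|(F^2)_{ij}-\tfrac dmG_{ij}\right|\le d^{o(1)}.\tag{2}$$

The random sign vector $\sigma\in\{0,\pm1\}^d$ has independent coordinates, equal to $+1$ and to $-1$ with probability $p/2$ each, where $p=s/d$. Its support is $S$. The *size* $|\tau|$ of a sign vector is the size of its support. A *restriction* of $\tau$ is obtained by zeroing some coordinates.

**Fact 1.1** ([12, Theorem 4.30]). *Let $x$ have sign vector $\tau$ and support $C$. The following are equivalent.*

1. *$x$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax$.*
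2. *$|\langle\tau,z\rangle|<\|z_{C^c}\|_1$ for all nonzero $z\in\ker A$.*
3. *$A_C$ has independent columns, and some $w$ satisfies $A_C^Tw=\tau_C$ and $|\langle a_i,w\rangle|<1$ for $i\notin C$.*

We then call $\tau$ *recoverable* and $w$ a *certificate*. By the second condition, restrictions of recoverable vectors are recoverable. Hence the probability of recovery is nonincreasing in $s$.

**Fact 1.2** (Matrix Chernoff bound [13]). *Let $X_j$ be independent $D\times D$ matrices with $0\preceq X_j\preceq LI$ and $\|\sum EX_j\|\le u$. For $t\ge u$,*
$$\Pr\left[\left\|\sum X_j\right\|\ge t\right]\le D(eu/t)^{t/L}.$$

We also use the standard inequalities of Hoeffding, Bernstein, Harris and Efron–Stein [14].

### 1.2 Obstructions

**Definition 1.1.** An *obstruction* is a sign vector that is not recoverable. The *width* of a sign vector is the number of positions in $[\ell]$ at which the indices in its support are not all equal. Deleting the other positions gives its *core*.

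Up to the order of the positions, a sign vector with core $\tau'$ is $\tau'\otimes e_j$. It is recoverable if and only if $\tau'$ is. Indeed, the two supports have the same Gram matrix, and a certificate $w'$ for $\tau'$ gives the certificate $w'\otimes a_j$, since $\mu<1$. Conversely, if $z'$ violates the kernel condition for $\tau'$, then $z'\otimes e_j$ violates it for $\tau'\otimes e_j$.

Call a vector *$K$-local* to a set $C$ if it equals $A\beta$, where $\|\beta\|_1\le K$ and $\beta$ is supported within distance $K$ of $C$.

**Lemma 1.1.** *For every $n$ there is $K$, independent of $\ell$, such that the following hold for all sets $C$ with $1\le|C|\le n$.*

1. *If $A_C$ has independent columns, then $\|G_{CC}^{-1}\|\le K$.*
2. *A recoverable $\tau$ with support $C$ has a $K$-local certificate $b$ with $|\langle a_i,b\rangle|\le1-1/K$ for $i\notin C$.*
3. *An obstruction with support $C$ whose proper restrictions are recoverable has width at most $K$.*

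*Proof.* For $n=1$ take $b=\pm a_i$. Let $K$ work for $n-1$, let $|C|=n$, and let $L$ be a large constant.

Suppose $C$ splits into two parts at distance more than $L$. Then $G_{CC}$ is within $n\mu^L$ of a block diagonal matrix. If both parts are independent, it follows that $\|G_{CC}^{-1}\|\le2K$.

If the restrictions of $\tau$ to both parts are recoverable, let $b'$ be the sum of their certificates. Every index is at distance more than $L/2$ from one of the parts, and the certificate of that part contributes at most $\delta=K\mu^{L/2-K}$ there. Hence $\|\tau_C-A_C^Tb'\|_\infty\le\delta$, and $|\langle a_i,b'\rangle|\le1-1/K+\delta$ off $C$. Set
$$b=b'+A_CG_{CC}^{-1}(\tau_C-A_C^Tb').$$
The added coefficients have $\ell_1$ norm at most $2Kn\delta$. For large $L$, the vector $b$ is a $3K$-local certificate with margin $1/(2K)$. In particular $\tau$ is not an obstruction.

If there is no such splitting, then $C$ has width at most $nL$, so there are finitely many possible cores. Fix a certificate $b'$ for each recoverable core, write it as a combination of columns, and use $b'\otimes a_j$. Enlarging $K$ gives all three claims. □

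**Definition 1.2.** Let $g$ be the least size of an obstruction of any order. Let $k$ be the largest width of an obstruction of size $g$. Let $N$ be the number of obstructions of $A_k$ that have size $g$ and width $k$.

These numbers depend only on the seed. We have $2\le g\le r+1$, and $k$ is finite by Lemma 1.1. Counting by cores, the number of obstructions of size $g$ in $A_\ell$ is
$$(1+o(1))\,N\binom\ell k c^{\ell-k}.\tag{3}$$

### 1.3 Clusters of a random support

Join two indices if their distance is at most $2R$. The restrictions of $\sigma$ to the connected components of $S$ are its *clusters*. Each index is within distance $R$ of at most one cluster.

There are at most $d^{1+o(1)}$ connected sets of each fixed size. So for $s\le m$, w.h.p. every cluster has size at most $n_0=\lfloor1/(1-\alpha)\rfloor$. From now on $K$ is the constant of Lemma 1.1 for $n_0$.

Let $\mathcal P$ be a family of sign vectors with connected supports of size at most $n_0$. To each $\tau\in\mathcal P$ attach a matrix $U_\tau$ with at most $n_0+1$ columns, all $K$-local to the support of $\tau$. For $\tau=\pm e_i$ we require these columns to be $\pm a_i$. Let $\mathcal C$ be the set of clusters of $\sigma$ that lie in $\mathcal P$.

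**Lemma 1.2.** *Let $s\le m$. Assume that $s=O(m/\ell)$, or that $\mathcal P$ has no member of size one. Then w.h.p. the following hold.*

*(a) The matrix with blocks $U_\tau^TU_{\tau'}$ for distinct $\tau,\tau'\in\mathcal C$, and zero diagonal blocks, has norm $o(1)$.*

*(b) For every $i$, the sum of $\|U_\tau^Ta_i\|_2^2$ over all $\tau\in\mathcal C$ at distance more than $R$ from $i$ is $O(1/\ell)$. The terms with $|\tau|\ge2$ have a negligible sum.*

*(c) The columns of $A$ within distance $2\bar R$ of $S$ form a matrix of norm at most $d^{o(1)}$.*

*Proof.* For (c), apply Fact 1.2 to $\sum_{l\in S}\sum_{\operatorname{dist}(j,l)\le2\bar R}a_ja_j^T$. Its summands and its mean have norm at most $d^{o(1)}$.

The probability of a value of $\sigma$ is proportional to the product over its clusters of $z_\tau=(p/(2-2p))^{|\tau|}$. The clusters can therefore be generated as follows. Select every connected $\tau$ independently with probability $z_\tau/(1+z_\tau)\le p^{|\tau|}$, and condition on the selected supports being more than $2R$ apart. This condition is a decreasing event. By Harris' inequality, an increasing event is no more likely for $\mathcal C$ than for the family $\mathcal C'$ that contains each $\tau\in\mathcal P$ independently with probability $p^{|\tau|}$.

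By (1) and the inequality $(A\beta)(A\beta)^T\preceq\|\beta\|_1\sum_j|\beta_j|a_ja_j^T$,
$$\Big\|\sum_{|\tau|\ge2}p^{|\tau|}U_\tau U_\tau^T\Big\|\le p^2d^{o(1)}\frac dm\le d^{-\Omega(1)},\qquad \Big\|\sum_{\tau\in\mathcal P}p^{|\tau|}U_\tau U_\tau^T\Big\|=O(1/\ell).\tag{4}$$
Each term in (b) is negligible. Thus (4), the scalar case of Fact 1.2 and a union bound give (b).

For (a) we combine decoupling with Fact 1.2, as in [15]. For $\tau,\tau'\in\mathcal P$, put $\mathcal E_{\tau\tau'}=U_\tau^TU_{\tau'}$ if their supports are more than $2R$ apart, and $\mathcal E_{\tau\tau'}=0$ otherwise. Averaging over random bipartitions of $\mathcal P$ gives
$$E\|\mathcal E_{\mathcal C'\mathcal C'}\|\le4E\|\mathcal E_{\mathcal C_1\mathcal C_2}\|,$$
where $\mathcal C_1,\mathcal C_2$ are independent copies of $\mathcal C'$.

Let $U=[U_\tau]_{\tau\in\mathcal C_2}$, and let $Y_\tau$ be the block row $\mathcal E_{\tau\mathcal C_2}$. By (4) and Fact 1.2, with probability $1-d^{-\omega(1)}$,
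$$\|U\|^2\le\ell/\sqrt{\ln\ell},\qquad \|Y_\tau\|_F^2=O(1/\ell)\quad\text{for all }\tau\in\mathcal P.$$
Fix such a $\mathcal C_2$. The blocks that were set to zero form a matrix of norm at most $d^{o(1)}$. Therefore
$$\Big\|\sum_\tau p^{|\tau|}Y_\tau^TY_\tau\Big\|\le O(1/\ell)\|U\|^2+pd^{o(1)}=o(1).$$
For fixed $t>0$, Fact 1.2 now bounds $\Pr[\|\mathcal E_{\mathcal C_1\mathcal C_2}\|^2\ge t]$ by $d^{1+o(1)}(o(1))^{\Omega(\ell)}=d^{-\omega(1)}$. Since $\|\mathcal E\|\le d^{1+o(1)}$, the expected norm is $o(1)$. The norm of a principal submatrix increases with its index set, so (a) follows. □

**Lemma 1.3.** *Let $\mathcal O$ be a family of $\Omega(d)$ sign vectors with connected supports of a fixed size $n$. Suppose $|\mathcal O|(p/2)^n\to\Lambda_0<\infty$. Then w.h.p. all clusters have size at most $n$, and the probability that no member of $\mathcal O$ is a restriction of $\sigma$ tends to $e^{-\Lambda_0}$.*

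*Proof.* We have $p=O(d^{-1/n})$, so $d^{1+o(1)}p^{n+1}=o(1)$. This gives the first claim.

For the second, we use the Chen–Stein bound [16]. The error of the Poisson approximation is at most the sum, over pairs of members with intersecting supports, of the product of their probabilities and, for distinct members, their joint probability. There are at most $d^{1+o(1)}$ such pairs, and each contributes $O(p^{n+1})$. □

## 2 Flattening a random walk

Let $\xi$ be a vector of independent uniform signs, and suppose the coordinates of $H\xi$ have variance $v$. A union bound controls them at the level $\sqrt{2v\ln d}$. To reach $s_*$ we need the level $\sqrt{2v\ln(d/m)}$, so the largest coordinates must be corrected. Following [1], we write $\|x\|_B=\|BD_x\|$, where $D_x$ is the diagonal matrix with diagonal $x$.

**Lemma 2.1.** *Fix $\eta,\kappa\in(0,1)$. Let $v=\Theta(1/\ell)$, $0\le v'\le v$, $1\le\rho=O(\sqrt\ell)$ and $\theta_i\in[\eta,1]$. Put*
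$$q_i=e^{-\theta_i^2/(2v)},\qquad \omega_i=\Big(\sum_{\operatorname{dist}(i,j)\le\bar R}q_j\Big)^{1/2}.$$
*Let $\tilde A$ have $d$ columns of norm at most $1$, let $\Gamma=\tilde A^T\tilde A$, and let $H$ have $d$ rows. Assume that*

*(i) $\Gamma_{ij}=o(1)$ whenever $\operatorname{dist}(i,j)>\rho$;*

*(ii) $(HH^T)_{ij}=v'\Gamma_{ij}+o(v)$ for all $i,j$;*

*(iii) $\|\omega\|_{\tilde A}^2\le d^{-\kappa}$ and $\|\omega\|_{H^T}^2\le d^{-\kappa}$.*

*Then w.h.p. there is $u\in\mathbb R^d$ such that $|(H\xi+\Gamma u)_i|\le\theta_i+4\eta$ for all $i$.*

Let $\Gamma^0$ keep the entries of $\Gamma$ with $\operatorname{dist}(i,j)\le\rho$ and be zero elsewhere. We first solve the problem for $\Gamma^0$, by a local version of the relaxation method [17]. We then smooth the solution and bound the effect of $\Gamma-\Gamma^0$ by applying a Poincaré inequality twice, in the spirit of [18].

### 2.1 A local rule

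Let $J$ be a large constant. A *peak* of $y\in\mathbb R^d$ is an index $j$ with $|y_j|>\theta_j+2\eta$. Join peaks at distance at most $3J\rho$, and call the components *groups*. For each group of diameter at most $6J^2\rho$, start from $u=0$ and repeat the following step at most $J$ times.

> Find the first peak $j$ of $y+\Gamma^0u$ within distance $J\rho$ of the group, and subtract $\eta\operatorname{sign}(y+\Gamma^0u)_j$ from $u_j$. Stop if there is no such peak.

Let $u(y)$ be the sum of the results over the groups. The map $y\mapsto u(y)$ is odd. The contributions of the groups have disjoint supports and $\ell_1$ norms at most $J$. The coordinate $u_i(y)$ depends only on the entries of $y$ within distance $10J^2\rho$ of $i$, and it vanishes unless there is a peak within distance $J\rho$ of $i$.

We claim that w.h.p., for every $y$ with $\|y-H\xi\|_\infty\le2\eta$,
$$|(y+\Gamma^0u(y))_i|\le\theta_i+2\eta\quad\text{for all }i.\tag{5}$$

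Consider vectors $\delta=\sum_{t=1}^J\epsilon_te_{j_t}$, where $\epsilon_t=\pm1$ and the indices, possibly repeated, lie in a ball of radius $\bar R$. There are at most $d^{1+o(1)}$ of them. Call $\delta$ a *witness* if
$$\langle H\xi,\delta\rangle\ge\tfrac\eta2\left(J-1+\delta^T\Gamma\delta\right).$$
With $X=1+\delta^T\Gamma\delta$, assumption (ii) gives $\|H^T\delta\|_2^2\le vX$. By Hoeffding's inequality, $\delta$ is a witness with probability at most
$$\exp\left(-\frac{\eta^2(J-2+X)^2}{8vX}\right)\le\exp\left(-\frac{\eta^2(J-2)}{2v}\right).$$
For large $J$ there is w.h.p. no witness. Assume this.

A group of diameter more than $6J^2\rho$ contains $J$ peaks that are pairwise more than $\rho$ apart and lie in a ball of radius $6J^2\rho$. Taken with their signs, they give $\langle H\xi,\delta\rangle\ge J\eta$ and $\delta^T\Gamma\delta\le J+o(1)$. This would be a witness, so every group is processed.

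Suppose a group takes $J$ steps, at indices $j_t$ with signs $\epsilon_t$. Then
$$\epsilon_t(H\xi)_{j_t}>\eta+\eta\sum_{t'<t}\epsilon_t\epsilon_{t'}\Gamma^0_{j_tj_{t'}}.$$
Summing gives $\langle H\xi,\delta\rangle>\frac\eta2(J+\delta^T\Gamma^0\delta)$, which is again a witness by (i). So every group stops with no peak left in its $J\rho$-neighborhood.

Each chosen index belongs to the group or is within distance $\rho$ of an earlier one. Hence the contribution of a group to $\Gamma^0u$ is supported in its $J\rho$-neighborhood. These neighborhoods are disjoint and contain all peaks of $y$. This proves (5).

### 2.2 Smoothing

Write $\xi_t=\operatorname{sign}\gamma_t$ with $\gamma$ a standard Gaussian vector, and put $\tilde\xi_t=\xi_t\min(1,\ell|\gamma_t|)$ and $Y=H\tilde\xi$. The variable $\xi_t-\tilde\xi_t$ is symmetric, bounded by $1$, and nonzero with probability at most $1/\ell$. Its moment generating function at $a$ is at most $1+(\cosh a-1)/\ell\le e^{o(1)a^2}$, uniformly in $a$. (Treat $|a|\le\frac12\ln\ell$ and $|a|>\frac12\ln\ell$ separately.) The rows of $H$ have squared norm $O(1/\ell)$, so w.h.p. $\|Y-H\xi\|_\infty\le\eta$.

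Let $\zeta$ have independent coordinates with a fixed smooth even density supported in $[-\eta,\eta]$. Put $\bar u(y)=E_\zeta u(y+\zeta)$. Averaging (5) shows that w.h.p.
$$|(H\xi+\Gamma^0\bar u(Y))_i|\le\theta_i+3\eta\quad\text{for all }i.\tag{6}$$
The map $\bar u$ is smooth and odd. Differentiating the density shows that its first and second partial derivatives are $O(1)$. Let
$$V=\{j:|Y_j|\ge\theta_j+\eta\}.$$
All peaks of $Y+\zeta$ lie in $V$. Moreover, $\bar u_i$ vanishes near $Y$ unless $V$ has a point within distance $J\rho$ of $i$.

For fixed $n$ and indices $j_1,\dots,j_n$ pairwise more than $\rho$ apart, we have
$$\Pr[j_1,\dots,j_n\in V]\le q_{j_1}\cdots q_{j_n}\tag{7}$$
when $\ell$ is large. To see this, put $a=\sum_t\theta_{j_t}^2$. The event implies $\langle Y,\delta\rangle\ge(1+\eta)a$ for one of the $2^n$ vectors $\delta=\sum_t\pm\theta_{j_t}e_{j_t}$. Since $\|H^T\delta\|_2^2\le(1+o(1))va$, Hoeffding's inequality gives (7).

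Let $\pi_i$ be the indicator that $V$ has a point within distance $\bar R$ of $i$. For fixed $n$ and deterministic weights $w_i\ge0$, we claim that
$$\Big\|\sum_i\pi_iw_i\Big\|_{L^n}\le\sum_i\omega_i^2w_i+d^{o(1)}\|w\|_\infty.\tag{8}$$
The sum on the left is at most $\sum_{j\in V}w'_j$, where $w'_j=\sum_{\operatorname{dist}(i,j)\le\bar R}w_i$. Partition the indices into $d^{o(1)}$ classes, each with pairwise distances more than $\rho$. Within a class, expanding the power and using (7) bounds the $n$th moment by $(\sum q_jw'_j+n\|w'\|_\infty)^n$, the sum being over the class. The triangle inequality gives (8).

### 2.3 Distant corrections

Let $f$ be a row of $\Gamma-\Gamma^0$. By (6) and a union bound, it remains to prove
$$\Pr[|\langle f,\bar u(Y)\rangle|>\eta]=O(d^{-2}).\tag{9}$$
By (i) and (iii), $\|f\|_\infty=o(1)$ and $\sum_i\omega_i^2f_i^2\le d^{-\kappa}$. Fix an integer $n\ge16/\kappa$, and let $I=\{i:|f_i|>d^{-\kappa/4}\}$.

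We have $\sum_{i\in I}\omega_i^2\le d^{-\kappa/2}$. By (7), except with probability $d^{-n\kappa/2}$, there are no $n$ points of $V$ within distance $\bar R$ of $I$ that are pairwise more than $\rho$ apart. Then, for every $\zeta$, fewer than $n$ groups of $Y+\zeta$ contribute to the coordinates in $I$. These coordinates add at most $nJ\|f\|_\infty=o(1)$ to the inner product in (9).

For the other coordinates, put $\Phi(x)=\sum_{j\notin I}f_j\bar u_j(Hx)$. This function is odd, so $E\Phi(\tilde\xi)=0$. At $\tilde\xi$ its gradient is $H^Tz$ and its Hessian is $H^TZH$, where
$$z=\sum_{j\notin I}f_j\nabla\bar u_j(Y),\qquad Z=\sum_{j\notin I}f_j\nabla^2\bar u_j(Y).$$

The derivative $\partial_i\bar u_j$ vanishes unless $\operatorname{dist}(i,j)\le10J^2\rho$. In that case (7) gives $E|\partial_i\bar u_j(Y)|=O(\min(\omega_i^2,\omega_j^2))=O(\omega_i\omega_j)$. Hence
$$\|H^TEz\|_2\le d^{o(1)}\|\omega\|_{H^T}\|D_\omega f\|_2\le d^{-\kappa+o(1)}.\tag{10}$$

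If $Z_{ij}\ne0$, then $\pi_i=\pi_j=1$ and $\operatorname{dist}(i,j)\le\bar R$. Also $\|Z\|_F^2\le d^{o(1)}\sum_{j\notin I}\pi_jf_j^2$. Put $\Sigma=HH^T$. Applying $2ab\le a^2+b^2$ to the nonzero terms, we obtain
$$\|H^TZH\|_F^2=\sum_{i,j,i',j'}(Z_{ij}\Sigma_{ii'})(Z_{i'j'}\Sigma_{jj'})\le d^{o(1)}\Big(\sum_{j\notin I}\pi_jf_j^2\Big)\Big(\max_i\sum_{i'}\pi_{i'}\Sigma_{ii'}^2\Big).$$
By (8) and (iii), the two factors in parentheses have $L^n$ norms at most $d^{-\kappa/2+o(1)}$ and $d^{1/n+o(1)}$. Thus
$$\big\|\,\|H^TZH\|_F\big\|_{L^n}\le d^{-\kappa/4+1/(2n)+o(1)}.\tag{11}$$

Pisier's inequality [19] gives, for a Lipschitz map $\varphi$ between Euclidean spaces,
$$\big\|\,\|\varphi(\gamma)-E\varphi(\gamma)\|_2\big\|_{L^n}\le C_n\big\|\,\|D\varphi(\gamma)\|_F\big\|_{L^n},$$
with $C_n$ independent of the dimensions. The map $\gamma\mapsto\tilde\xi$ is $\ell$-Lipschitz. Apply the inequality to $\Phi(\tilde\xi)$ and then to $\nabla\Phi(\tilde\xi)$. By (10) and (11), $\|\Phi(\tilde\xi)\|_{L^n}\le d^{-\kappa/8}$ for large $\ell$. Markov's inequality gives (9), and Lemma 2.1 follows. □

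## 3 Basis pursuit

**Theorem 3.1.** *Let $A$ be a Lean Walsh matrix whose real seed has no parallel columns. With $g,k,N$ as in Definition 1.2, put*
$$\Lambda=\frac{N}{2^g\,k!\,c^k}\,\ell^kd\left(\frac sd\right)^g.$$
*If $s\le(1-\varepsilon)s_*$, then $\sigma$ is recoverable with probability $e^{-\Lambda}+o(1)$. If $s\ge(1+\varepsilon)s_*$, it is recoverable with probability $o(1)$.*

By Fact 1.1, the magnitudes of the nonzeros of the signal are arbitrary. By monotonicity and concentration of $|S|$, the theorem also holds for a uniformly random support of size exactly $s$.

### 3.1 Below the threshold

**Lemma 3.1.** *Let $s\le(1-\varepsilon)s_*$. The probability that all clusters are recoverable but $\sigma$ is not is $o(1)$.*

*Proof.* Put $v=(1-\varepsilon)/(2\ln(d/m))$ and $v'=s/m\le v$. Let $\mathcal P$ consist of the recoverable sign vectors with connected supports of size at most $n_0$. Choose certificates $b_\tau$ by Lemma 1.1, with $b_{-\tau}=-b_\tau$ and $b_{e_i}=a_i$. For $\tau$ with support $C$, put $U_\tau=[A_C,b_\tau]$.

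We may assume that all clusters lie in $\mathcal P$ and that the conclusions of Lemma 1.2 hold. By (2) and Bernstein's inequality, we may also assume that
$$\sum_{l\in S}F_{il}F_{jl}=v'G_{ij}+o(v)\quad\text{for all }i,j.\tag{12}$$
These events depend only on the clusters up to sign. Condition on that information. Then $\sigma=\sum_t\xi_t\tau_t$ with independent uniform signs $\xi_t$.

*A first certificate.* Write $G_{SS}=\Delta+\Delta'$, where $\Delta$ consists of the diagonal blocks of the clusters. We have $\|\Delta^{-1}\|\le K$ and $\|\Delta'\|=o(1)$. So $A_S$ has independent columns and $\|G_{SS}^{-1}\|\le2K$.

Let $B$ have columns $b_{\tau_t}$. Write $A^TB=W^0+W$, where $W^0$ keeps the entries $(i,t)$ for which $i$ is within distance $R$ of the cluster $\tau_t$. Each row of $W^0$ has at most one nonzero, and $(W^0\xi)_S=\sigma_S$. Let $W_S$ consist of the rows of $W$ indexed by $S$. By Lemma 1.2(a), $\|W_S\|=o(1)$ and $\|B\|,\|A_S\|=O(1)$. Define
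$$M=B-A_SG_{SS}^{-1}W_S,\qquad H=W-A^TA_SG_{SS}^{-1}W_S.$$
Then $\|M\|=O(1)$ and $A^TM=W^0+H$, and the rows of $H$ indexed by $S$ vanish.

Let $\tilde a_i$ be the projection of $a_i$ onto the orthogonal complement of the columns of $A_S$. Let $\tilde A$ have columns $\tilde a_i$, and put $\Gamma=\tilde A^T\tilde A=A^T\tilde A$. For any $u$, the vector $w=M\xi+\tilde Au$ satisfies
$$A^Tw=W^0\xi+H\xi+\Gamma u,\qquad A_S^Tw=\sigma_S.\tag{13}$$
We now check the assumptions of Lemma 2.1.

*Assumptions (i) and (ii).* Clusters of size one contribute equally to $(WW^T)_{ij}$ and to (12). The other clusters contribute negligibly to both, by Lemma 1.2(b), (2) and Cauchy–Schwarz. Hence
$$(WW^T)_{ij}=v'G_{ij}+o(v).\tag{14}$$

Let $y_i=G_{SS}^{-1}G_{Si}$. If a cluster with support $C$ lies within distance $R$ of $i$, put $y_i^0=G_{CC}^{-1}G_{Ci}$, extended by zeros. Otherwise put $y_i^0=0$ and $C=\emptyset$. Then $\|y^0_i\|_1=O(1)$, and
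$$G_{SS}(y_i-y_i^0)=G_{Si}\mathbf 1_{S\setminus C}-\Delta'y_i^0.$$
Both terms have norm $O(\sqrt v)$ by Lemma 1.2(b), so $\|y_i-y_i^0\|_2=O(\sqrt v)$. With $z_i=e_i-y_i^0$, it follows that
$$\|H^Te_i-W^Tz_i\|_2=o(\sqrt v),\qquad\|\tilde a_i-Az_i\|_2=O(\sqrt v).$$
Together with (14), this gives (ii). The vector $z_i$ is supported within distance $(2n_0-1)R$ of $i$, and $\Gamma_{ij}=\langle Az_i,a_j\rangle+o(1)$. This gives (i) with $\rho=2n_0R$.

*Assumption (iii).* Fix $0<\eta<1/(6K)$ with $(1-5\eta)^2>1-\varepsilon$. Put $\theta_i=\eta$ if $\operatorname{dist}(i,S)\le R$, and $\theta_i=1-5\eta$ otherwise. In the first case $q_i=d^{-\Omega(1)}$. In the second, $q_i=(m/d)^{(1-5\eta)^2/(1-\varepsilon)}$. Therefore
$$\omega_i^2\le d^{-\Omega(1)}\left(\tfrac md+\mathbf 1[\operatorname{dist}(i,S)\le2\bar R]\right).$$
By (1) and Lemma 1.2(c), $\|\omega\|_{\tilde A}\le\|\omega\|_A\le d^{-\Omega(1)}$. Also,
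$$\|\omega\|_{H^T}\le\|M\|\,\|\omega\|_A+\|W^0\|\,\|\omega\|_\infty\le d^{-\Omega(1)}.$$

*Conclusion.* Take $u$ from Lemma 2.1 and substitute it in (13). If $\operatorname{dist}(i,S)>R$, then $|\langle a_i,w\rangle|\le1-\eta$. For every other $i\notin S$, we get $|\langle a_i,w\rangle|\le1-1/K+5\eta<1$. So $w$ is a certificate. □

To deduce the first half of Theorem 3.1, pass to a subsequence along which $\Lambda\to\Lambda_0\in[0,\infty]$. If $\Lambda_0$ is finite, apply Lemma 1.3 to the obstructions of size $g$, which are counted by (3). If one of them is a restriction of $\sigma$, recovery fails. Otherwise, outside an event of probability $o(1)$, all clusters have size at most $g$ and are recoverable, and Lemma 3.1 applies. The case $\Lambda_0=\infty$ follows by monotonicity.

### 3.2 Above the threshold

By monotonicity we may take $s=(1+\varepsilon)s_*$. We construct a vector with the same measurements as $\sigma$ and a smaller $\ell_1$ norm.

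Put $v=s/m$, fix $1<\theta<\sqrt{1+\varepsilon}$, and let $\lambda=\theta/v=\Theta(\ell)$. Define
$$f(t)=\frac1{1+e^{-\lambda(t-\theta)}},\qquad\phi(t)=f(t)-f(-t),\qquad\psi=\phi'.$$
Note that $0<\psi\le\lambda$. Let $\gamma\sim N(0,v)$ and $q=E\psi(\gamma)$.

We have $Ef(\gamma)\ge\frac12\Pr[\gamma\ge\theta]=\Omega(\sqrt v\,e^{-\theta^2/(2v)})$. For fixed $a>0$, the bound $f(t)\le e^{\lambda(t-\theta)}$ and a shift of the Gaussian density give
$$E[(\theta-a-\gamma)_+f(\gamma)]\le e^{-\theta^2/(2v)}E(-a-\gamma)_+=o(Ef(\gamma)).$$
Integration by parts gives $q=2E[\gamma f(\gamma)]/v$. Consequently,
$$q\ge(2\theta-o(1))\frac{Ef(\gamma)}v,\qquad\frac1q\le d^{-\Omega(1)}\frac dm.\tag{15}$$

Let $Z=F\sigma$. The next lemma is Lindeberg's replacement argument with relative errors.

**Lemma 3.2.** *If $\varphi_1,\varphi_2\in\{1,f,\psi\}$ and $\operatorname{dist}(i,j)>R$, then*
$$E\varphi_1(Z_i)\varphi_2(Z_j)=(1+\nu)\,E\varphi_1(\gamma)\,E\varphi_2(\gamma).$$

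*Proof.* Let $\Psi(t_1,t_2)=\varphi_1(t_1)\varphi_2(t_2)>0$. Since $f'=\lambda f(1-f)$, its partial derivatives of order $n\le3$ are $O(\lambda^n\Psi)$.

Replace the variables $\sigma_l$ by independent $N(0,p)$ variables, one at a time. Put $h_l=\lambda(|F_{il}|+|F_{jl}|)\le\nu$. As a function of the $l$th variable $t$, the integrand lies within a factor $e^{O(h_l|t|)}$ of its value at $t=0$. Its third derivative is at most $O(h_l^3)e^{O(h_l|t|)}$ times that value. The first two moments of the two variables agree, and both satisfy $E|t|^3e^{|t|}=O(p)$. So each replacement changes the expectation by a factor $1+O(ph_l^3)$. By (1) and (2), $\sum_lph_l^3$ is negligible.

The resulting Gaussian pair has a covariance matrix within $\nu$ of $vI$, by (2). Interpolate linearly between the two covariance matrices. Along the way, the derivative of $E\Psi$ is $O(\nu\lambda^2E\Psi)$, which proves the lemma. □

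Put $x'_i=\frac m{dq}\phi(Z_i)$. By Lemma 3.2, the symmetry of $Z_i$ and (15),
$$E\|x'\|_1\le(1/\theta+o(1))s.\tag{16}$$
We next show that
$$E\|Ax'-A\sigma\|_2^2\le\nu s.\tag{17}$$

Let $\chi(t)=\phi(t)/q-t$, applied coordinatewise, and let $Y(\sigma)=\frac mdA\chi(F\sigma)$. By (1),
$$Ax'-A\sigma=Y(\sigma)-\tfrac mdA(G-F)\sigma.$$
The last term has expected squared norm at most $d^{o(1)}sm/d$. The map $Y$ is odd, so $EY=0$. The Efron–Stein inequality bounds $E\|Y\|_2^2$ by $\sum_lE\|Y(\sigma)-Y(\sigma-\sigma_le_l)\|_2^2$. Since $\Pr[\sigma_l=0]\ge1/2$, we get
$$E\|Y\|_2^2\le p\sum_{l,\pm}E\|Y(\sigma\pm e_l)-Y(\sigma)\|_2^2.\tag{18}$$

Write $\psi_i=\psi(Z_i)/q$. Taylor's formula gives
$$\chi(Z_i\pm F_{il})-\chi(Z_i)=\pm F_{il}(\psi_i-1)+O(\lambda F_{il}^2\psi_i).$$
If $\operatorname{dist}(i,j)>R$, Lemma 3.2 gives $E\psi_i\psi_j=1+\nu$ and $|E(\psi_i-1)(\psi_j-1)|\le\nu$. For the other $d^{1+o(1)}$ pairs, both expectations are $O(\lambda/q)$.

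For the linear terms, we use $F^2\preceq2\frac dmG+d^{o(1)}I$ and $\sum_{i,j}G_{ij}^2=d^2/m$. With $D=\operatorname{diag}(\psi_i-1)$,
$$E\|ADF\|_F^2\le\frac{2d}m\sum_{i,j}G_{ij}^2\,ED_{ii}D_{jj}+d^{o(1)}\sum_iED_{ii}^2\le\nu\frac{d^3}{m^2}+\frac{d^{2+o(1)}}{mq}.$$
For the remainders, we use $|G_{ij}|\le\nu$ when $\operatorname{dist}(i,j)>R$. After applying $A$, their expected squared norms sum to at most
$$O(\lambda^2)\sum_{l,i,j}|G_{ij}|F_{il}^2F_{jl}^2\,E\psi_i\psi_j\le\nu\frac{d^3}{m^2}+\frac{d^{2+o(1)}}{mq}.$$
By (15), both bounds are $\nu d^3/m^2$. Thus (18) is at most $p(m/d)^2\nu d^3/m^2=\nu s$, proving (17).

Now set $x''=x'+\frac mdA^T(A\sigma-Ax')$, so that $Ax''=A\sigma$. For every $z$ we have $\|\frac mdA^Tz\|_1\le\sqrt m\|z\|_2$. Since $m=O(\ell s)$, (16) and (17) give $E\|x''\|_1\le(1/\theta+o(1))s$.

The same bound therefore holds for the mean of $\min\{\|z\|_1:Az=A\sigma\}$. Zeroing a coordinate of $\sigma$ changes this minimum by at most $1$, so its variance is at most $s$ by Efron–Stein. Since $\|\sigma\|_1=(1+o(1))s$ w.h.p., the vector $\sigma$ is w.h.p. not a minimizer. This completes the proof of Theorem 3.1. □

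### 3.3 Choosing the seed

At $s=s_*$ we have $\Lambda=\Theta(\ell^{k-g}d^{1-g(1-\alpha)})$. This gives a complete classification.

**Corollary 3.1.** *Basis pursuit succeeds w.h.p. for $s=(1-\varepsilon)s_*$ if and only if either $\alpha<1-1/g$, or $\alpha=1-1/g$ and $k<g$.*

Since $g\ge2$, the condition holds whenever $c>r^2$. This includes the $2\times5$ pentagon seed.

The classical coherence bound [20] gives $g\ge(1+1/\mu)/2$, so the condition also holds when $\mu<(1-\alpha)/(1+\alpha)$. For example, place an identity matrix beside a normalized Hadamard matrix, both of order $2^j$. Then $\mu=2^{-j/2}$ and $\alpha=j/(j+1)$, and the condition holds for $j\ge9$. The Gaussian threshold is thus attained in linear time with $\alpha$ arbitrarily close to $1$.

**Remark 3.1.** The $3\times4$ seed displayed in [1] is of the other kind. Its kernel is spanned by $(1,1,1,1)$, so its obstructions of size two are the twelve vectors $\pm(e_i+e_j)$. For indices at distance at least two in $A_\ell$, the vector $(\tau_ia_i+\tau_ja_j)/(1+\tau_i\tau_jG_{ij})$ is a certificate, since its inner products with the other columns are at most $3/4$ in absolute value. Hence $g=2$, $k=1$, $N=12$, and the probability of recovery is $\exp(-3\ell s^2/(4d))+o(1)$.

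## 4 Linear independence

When the support is known, recovery only requires $A_S$ to have independent columns. Let $g'\ge3$ be the least size of a dependent set of columns of the seed, and let $N'$ be the number of dependent sets of that size.

**Theorem 4.1.** *If $s\le(1-\varepsilon)m$, the columns of $A_S$ are linearly independent with probability*
$$\exp\left(-\frac{N'}c\,\ell d\left(\frac sd\right)^{g'}\right)+o(1).$$
*In particular, $(1-\varepsilon)m$ random columns are w.h.p. independent if and only if $\alpha<1-1/g'$.*

### 4.1 From clusters to the whole support

We need a strict improvement on the Riesz–Thorin bound of [1]. For a unit vector $y$ we have $\|A_1^Ty\|_4^4\le\|A_1^Ty\|_2^2=c/r$. Equality would force all entries of $A_1^Ty$ into $\{0,\pm1\}$, and hence two columns to be parallel. The norm tensorizes [1, Remark 2.2], so by compactness
$$\|A^T\|_{2\to4}^4=\|A_1^T\|_{2\to4}^{4\ell}\le d^{-\Omega(1)}\,d/m.\tag{19}$$

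**Lemma 4.1.** *Let $s\le(1-\varepsilon)m$. The probability that every cluster has independent columns but $A_S$ does not is $o(1)$.*

*Proof.* Let $S_0$ be the union of the supports of the clusters of size at least two. Apply Lemma 1.2 to sign vectors with independent connected supports $C$ of size between $2$ and $n_0$, taking $U_\tau=A_C$. With Lemma 1.1, we may assume that $\|G_{S_0S_0}^{-1}\|\le2K$ and that $\|A_{S_0}^Ta_i\|_2\le\nu$ whenever $\operatorname{dist}(i,S_0)>R$. We may also assume $|S|\le(1-\varepsilon/2)m$.

Condition on $S_0$ and $|S|$, and list the remaining points of $S$ in random order as $j_1,j_2,\dots$. This sequence is uniform among those whose points are more than $2R$ from each other and from $S_0$. Put $S_t=S_0\cup\{j_1,\dots,j_t\}$. Call an index *free* at time $t$ if it is more than $2R$ from $S_t$. All but $d^{1-\Omega(1)}$ indices are free.

Given the past, $j_{t+1}$ takes each free value with probability $(1\pm d^{-\Omega(1)})/d$. Indeed, each point of the sequence, given all the others, is uniform on at least $d/2$ indices. So, given $j_{t+1}=j$, the chance that a later point is within $2R$ of a specified free index $j'$ is at most $d^{-\Omega(1)}$. When there is no such point, replacing $j$ by $j'$ gives another valid sequence.

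We follow the Gram matrix through this process, as in the differential equation method [21]. Let $P_t$ be the projection onto the orthogonal complement of the columns in $S_t$, and put $M=M^t=A^TP_tA$. Then $M^2=\frac dmM$. If $j=j_{t+1}$ and $M_{jj}>0$, then
$$M^{t+1}_{ii'}=M_{ii'}-M_{ij}M_{ji'}/M_{jj}.$$
Let $\delta_t$ be the maximum of $|M^t_{ii'}-(1-t/m)G_{ii'}|$ over free $i,i'$, possibly equal. Then $\delta_0\le\nu$. Stop when $\delta_t>\ell^{-2}$, or when the columns that are not free violate the norm bound of Lemma 1.2(c). The latter happens with total probability $o(1)$. Before stopping, $M_{jj}\ge\varepsilon/4$ for every free $j$.

Fix $i,i'$. Put $X_{t+1}=M_{ij}M_{ji'}/M_{jj}$ if we have not stopped by time $t$ and $i,i'$ are free at time $t+1$. Otherwise put $X_{t+1}=0$. Then $|X_{t+1}|=O(\ell^{-4})$.

Suppose we have not stopped and $i,i'$ are free at time $t$. We have $\sum_j|M_{ij}M_{ji'}|\le d/m$. The indices that are not free, or are within $2R$ of $i$ or $i'$, contribute at most $d^{o(1)}$ to this sum. Therefore, conditionally on the past,
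$$EX_{t+1}=\frac{(M^2)_{ii'}}{d(1-t/m)}+O\Big(\frac{\delta_t+\nu}m\Big)=\frac{G_{ii'}}m+O\Big(\frac{\delta_t+\nu}m\Big).$$
By (19), the conditional second moment is at most $O(\|A^T\|_{2\to4}^4/d)\le d^{-\Omega(1)}/m$.

Freedman's inequality [22] says that a martingale starting at zero, with increments bounded by $L$ and total conditional variance at most $V$, leaves $[-a,a]$ with probability at most $2\exp(-a^2/(2V+2La))$. Take $a=\ell^{-5/2}$. With probability $1-d^2e^{-\Omega(\ell^{3/2})}$, the centered partial sums of the $X_t$ stay in this interval for all pairs $i,i'$. Up to and including the stopping time, we then have
$$\delta_t\le\ell^{-5/2}+\nu+O(1/m)\sum_{t'<t}\delta_{t'}.$$
Gronwall's inequality gives $\delta_t=O(\ell^{-5/2})$. So w.h.p. we never stop, and every new column has positive distance from the span of the earlier ones. □

### 4.2 The smallest dependent sets

Let $C$ be a minimal dependent set of columns of $A$ with $|C|\le g'$. If a nonconstant position took fewer than $g'$ values on $C$, the corresponding seed columns would be independent, and the dependence would split into smaller ones. So $|C|=g'$, as in [10], and each nonconstant position takes $g'$ distinct values.

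Suppose there were two such positions. At the first, apply a linear functional that annihilates the factors of the points $3,\dots,g'$ but not that of point $1$. At the second, apply one that annihilates the factor of point $2$ but not that of point $1$. This shows that point $1$ has coefficient zero in the dependence, contradicting minimality. Hence $C$ has width one, and there are exactly $N'\ell d/c$ such sets.

Apply Lemma 1.3 to all signings of these sets. Theorem 4.1 now follows from Lemma 4.1, by the argument at the end of Section 3.1. □

**Remark 4.1.** The $2\times3$ seed given by an equilateral triangle has $\alpha=\ln2/\ln3<2/3$, so it reaches the threshold $m$. For another example, fix $r\ge7$ and take all $2^{r-1}$ normalized sign vectors with positive first entry. Here $c>r^2$, so $m$ independently drawn columns are w.h.p. distinct. It follows that $(1-\varepsilon)r^\ell$ independent tensors $x_1\otimes\dots\otimes x_\ell$, with independent uniform factors in $\{\pm1\}^r$, are w.h.p. linearly independent as $\ell\to\infty$.

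## 5 Conclusion and future work

We have shown that, on random sparse signals, a Lean Walsh matrix has the thresholds of a Gaussian matrix unless a pattern of constant size intervenes. This holds both for basis pursuit and for linear independence, and the seed determines which case occurs. In particular, there are explicit matrices of constant coherence, applicable in $O(d)$ operations, that attain the Donoho–Tanner threshold.

Our results are asymptotic, and we have not determined the width of the transition at $s_*$. We have also treated only real seeds and noiseless measurements. Finally, it would be interesting to find a decoder that runs in $O(d)$ operations and reaches the same threshold.
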